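\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\t}{\top}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\grad}{\nabla}

\begin{document}

\title[The minimax regret of adversarial linear bandits]{A note on the minimax regret of adversarial linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the adversarial linear bandit, a learner repeatedly picks one of $k$ arms in $\R^d$ and sees only the reward of that arm. This note determines the minimax regret over $T$ rounds, including the leading constant. For the hardest arm set, it equals $(1+o(1))\sqrt{Td\ln(k/d)/2}$ when $d$ and $k/d$ tend to infinity and $T$ is large. The upper bound replaces exponential weights with Bose--Einstein weights. The lower bound comes from a continuous-time search problem. When $k$ is subexponential in $d$, it already holds for random arms and i.i.d.\ rewards.
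\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

With full information and rewards in $[0,1]$, the minimax regret against $k$ experts is asymptotic to $\sqrt{T\ln k/2}$ \cite{experts}. The adversarial linear bandit is the basic counterpart of this problem with limited feedback. The $k$ arms are vectors in $\R^d$, the rewards are linear and fixed in advance, and only the reward of the chosen arm is revealed.

Ying \cite{ying} modeled this problem by a stochastic differential equation and derived the regret bound $\sqrt{2Td\ln k}$ from Ito's lemma. This note shows that continuous time also yields the lower bound, and that it leads to the exact answer for the original discrete-time problem. For the hardest set of $k$ arms, the minimax regret is
\begin{equation}\label{eq:main}
  R_T(d,k) = (1+o(1))\sqrt{\frac{Td}{2}\ln\frac{k}{d}}
\end{equation}
when $d\to\infty$, $k/d\to\infty$, and $T$ is large. More precisely,
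\begin{itemize}
\item the upper bound holds for every arm set and every $T$ (Theorem \ref{thm:upper}),
\item if $\ln k=o(d)$, the lower bound holds for random arms and i.i.d.\ rewards as soon as $T\gg d\ln^3k$ (Theorem \ref{thm:iid}),
\item for larger $k$, it holds for nested arm sets and sufficiently large $T$ (Theorem \ref{thm:main}).
\end{itemize}
The constant for bounded $k/d$, which includes the ordinary $d$-armed bandit, is not determined here.

{\bf Related work.} Exponential weights achieve regret $O(\sqrt{Td\ln k})$ \cite{dani,bck}. Russo and Van Roy \cite{russo} proved the Bayesian bound $\sqrt{Td\ln k/2}$, and minimax duality turns such bounds into adversarial ones \cite{bdkp,ls}. The upper half of \eqref{eq:main} is therefore known when $\ln k\gg\ln d$. Our proof for general $k$ follows this method, in the form given in \cite{ls}, with a different entropy.

For a fixed arm set and rewards fixed in advance, the closest lower bounds that we know are $\Omega(d\sqrt T)$ for exponentially many arms \cite{dani,shamir} and $\Omega(\sqrt{Td\ln k/\ln d})$ \cite{maiti}. They leave even the order open when $k$ is polynomial in $d$. Lower bounds containing $\sqrt{Td\ln k}$ are known if the arm set changes with time \cite{li}, or if the adversary reacts to the learner and the realized regret is measured \cite{bcc}. The logarithm of a ratio also appears for bandits with expert advice \cite{kale,chase}. None of these lower bounds identifies a leading constant.

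Our search problem is a form of adaptive sensing \cite{acd}. Its analysis uses the moment method behind Arimoto's strong converse in channel coding \cite{arimoto,pv}. The new difficulty is that the learner knows the candidates and can aim its measurements at them. This is what changes $\ln k$ into $\ln(k/d)$.

{\bf Contents.} Section \ref{sec:legendre} introduces the entropy and its Legendre transform. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:search} studies the search problem, and Section \ref{sec:lower} derives the lower bound from it. Section \ref{sec:disc} lists what remains open.

\section{Legendre transform}\label{sec:legendre}

Let $\Delta^k$ be the probability simplex in $\R^k$. For a parameter $c>0$, define
\[
\phi(p) = p\ln p-\frac{1+cp}{c}\ln(1+cp),\qquad \Phi(x)=\sum_{a=1}^k\phi(x_a).
\]
Up to normalization, $-\Phi$ is the Bose--Einstein entropy. We have
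\[
\phi'(p)=\ln\frac{p}{1+cp},\qquad \phi''(p)=\frac{1}{p(1+cp)}.
\]
On $\Delta^k$, the maximum of $\Phi$ is $\phi(1)\le-\ln c$ and the minimum is $k\phi(1/k)\ge-\ln(k+c)-1$. Hence
\begin{equation}\label{eq:range}
  \max\Phi-\min\Phi\le H\equiv 1+\ln(1+k/c).
\end{equation}

For $\beta>0$, put $F=\beta^{-1}\Phi$ and $G(y)=\max_{x\in\Delta^k}\,(y^\t x-F(x))$. The maximizer $x=\grad G(y)$ is
\[
x_a=\frac{1}{\exp(\beta(\lambda-y_a))-c},
\]
where $\lambda$ is the unique number for which $x\in\Delta^k$. Differentiating once more, with $h_a=x_a(1+cx_a)$, gives
\begin{equation}\label{eq:hess}
  \grad^2G(y)=\beta\left(\diag(h)-\frac{hh^\t}{\sum_ah_a}\right)\preceq\beta\diag(h).
\end{equation}

In discrete time, the role of \eqref{eq:hess} is played by the following inequality of Pinsker type. See \cite{gilardoni} for general inequalities of this kind.

\begin{lemma}\label{lem:pinsker}
  Let $p>0$ and let $\xi\ge0$ be a bounded random variable with mean one. Then
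  \[
  \E\phi(p\xi)-\phi(p)\ge\frac{p}{2(1+cp)}\left(\E|\xi-1|\right)^2.
  \]
\end{lemma}
\begin{proof}
  Put $x=\xi-1$ and $b=cp/(1+cp)$. Taylor's formula gives
  \[
  \phi(p\xi)-\phi(p)-p\phi'(p)x=\frac{px^2}{1+cp}\int_0^1\frac{(1-s)\,ds}{(1+sx)(1+bsx)}.
  \]
  By an integration by parts in $s$ and Jensen's inequality, the integral equals
  \[
  \frac{1}{1-b}\int_b^1\!\!\int_0^1\frac{(1-s)\,ds\,du}{(1+usx)^2}
  =\frac{1}{1-b}\int_b^1\!\!\int_0^1\frac{s\,ds\,du}{1+usx}\ge\frac{1}{2(1+wx)},\qquad w=\frac{1+b}{3}.
  \]
  The case $x=-1$ follows by continuity. Since $\E x=0$, the Cauchy--Schwarz inequality gives $\E[x^2/(1+wx)]\ge(\E|x|)^2$.
\end{proof}

\section{Adversarial linear bandit}\label{sec:upper}

{\bf Discrete-time problem.} We use the normalization of \cite{ying}. The arm set $\A\subset\R^d$ has $k$ elements, each with $\|a\|_1\le1$. Before the game, the adversary fixes $r_1,\ldots,r_T\in[0,1]^d$. In round $t$,
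\begin{itemize}
\item the learner selects $a_t\in\A$, possibly at random,
\item the learner earns and observes the number $a_t^\t r_t$.
\end{itemize}
The minimax regret of $\A$ is
\[
R_T(\A)=\inf_{\text{learner}}\ \sup_{r_1,\ldots,r_T}\ \max_{a\in\A}\E\sum_t(a-a_t)^\t r_t,
\]
and $R_T(d,k)$ is its supremum over all sets of at most $k$ arms.

For a distribution $p$ on $\A$, let $Q=\sum_ap_aaa^\t$ and $\tau_a=p_aa^\t Q^+a$, where $Q^+$ is the pseudoinverse. The numbers $\tau_a$ are the diagonal entries of an orthogonal projection of rank at most $d$. Thus $\tau_a\le1$, $\sum_a\tau_a\le d$, and
\begin{equation}\label{eq:lev}
  \sum_a(1+cp_a)\tau_a\le d+c.
\end{equation}
Taking $c$ slightly smaller than $d$ costs almost nothing in \eqref{eq:lev}, while it reduces \eqref{eq:range} to about $\ln(k/d)$.

{\bf Continuous-time algorithm.} Assume for this part that $\A$ spans $\R^d$, and let $A$ be the matrix whose rows are the arms. Centering the least-squares estimate as in \cite{zl} gives
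\[
\hat r(t)=\tfrac12\one+Q(t)^{-1}a(t)\,a(t)^\t\left(r(t)-\tfrac12\one\right).
\]
It is unbiased. Since $|a^\t(r-\frac12\one)|\le\frac12$, its covariance satisfies $\Sigma(t)\preceq\frac14Q(t)^{-1}$. In the model of \cite{ying}, the cumulative estimate solves
\[
ds(t)=r(t)\,dt+\Sigma(t)^{1/2}dB(t),\qquad s(0)=0.
\]
We draw $a(t)$ from $p(t)=\grad G(As(t))$, with $G$ from Section \ref{sec:legendre}.

{\bf Continuous-time regret bound.} Here the regret is $\max_a\E\int_0^T(a-A^\t p(t))^\t r(t)\,dt$.

\begin{theorem}
  For $\beta=\sqrt{\frac{8H}{(d+c)T}}$, the regret along any solution on $[0,T]$ is at most $\sqrt{T(d+c)H/2}$.
\end{theorem}
\begin{proof}
  By \eqref{eq:hess} and \eqref{eq:lev}, the Ito term of $dG(As)$ is
  \[
  \frac12\tr\left(\grad^2G(As)\,A\Sigma A^\t\right)\le\frac\beta8\sum_a(1+cp_a)\tau_a\le\frac{\beta(d+c)}{8}.
  \]
  Let $x$ be the vertex of $\Delta^k$ that represents an arm. Let $\zeta$ be the smaller of $T$ and the first time that $|s|$ reaches $N$. The regret against this arm up to time $\zeta$ is
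  \[
  \E\left[x^\t As(\zeta)-\int_0^\zeta\grad G(As)^\t A\,ds\right]\le F(x)+G(0)+\frac{\beta(d+c)T}{8}\le\frac H\beta+\frac{\beta(d+c)T}{8}.
  \]
  Now let $N\to\infty$.
\end{proof}

{\bf Discrete-time regret bound.} The same bound holds in discrete time, with no error term.

\begin{theorem}\label{thm:upper}
  For all $d,k,T$ and $c>0$, we have $R_T(d,k)\le\sqrt{T(d+c)H/2}$. In particular, if $L=\ln(k/d)\ge1$, then
  \[
  R_T(d,k)\le\sqrt{\frac{Td}{2}\,(L+\ln L+4)}.
  \]
\end{theorem}
\begin{proof}
  After playing an arm $b$, the learner replaces its reward by a random bit $Y$ with mean $\frac12+b^\t(r_t-\frac12\one)$. There are finitely many deterministic strategies that use only these bits. By the minimax theorem, it is enough to bound the expected regret under a known, finitely supported prior on $(r_1,\ldots,r_T)$.

  Let $a^*$ be a best arm for the whole sequence. Fix a round $t$ and condition on the earlier arms and bits. Let $p$ be the posterior of $a^*$. The learner uses Thompson sampling, so it plays an independent $b\sim p$. For $p_a>0$, put $\theta_a=\E[r_t\mid a^*=a]-\E r_t$. The expected regret of the round is $\sum_ap_aa^\t\theta_a$.

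  The next posterior is $p'_a=p_a\xi_a$, where $\xi_a$ is the likelihood ratio of $Y$ under $a^*=a$. Therefore $\E[\xi_a\mid b]=1$ and
  \[
  |b^\t\theta_a|=\left|\E\left[(\xi_a-1)(Y-\tfrac12)\mid b\right]\right|\le\tfrac12\,\E\left[\,|\xi_a-1|\mid b\right].
  \]
  Applying Lemma \ref{lem:pinsker} and averaging over $b$ gives
  \[
  \E\Phi(p')-\Phi(p)\ge2\sum_a\frac{p_a\,\theta_a^\t Q\theta_a}{1+cp_a}.
  \]
  On the other hand, $p_aa^\t\theta_a\le(\tau_a\,p_a\theta_a^\t Q\theta_a)^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:lev},
  \[
  \sum_ap_aa^\t\theta_a\le\sqrt{\frac{d+c}{2}\left(\E\Phi(p')-\Phi(p)\right)}.
  \]
  The expected increments of $\Phi$ add up to at most $H$. Summing over $t$ and using the Cauchy--Schwarz inequality again proves the first claim.

  For the second, take $c=d/L$. Then $H\le L+\ln L+1.4$, so $(1+1/L)H\le L+\ln L+4$.
\end{proof}

\section{Adaptive search}\label{sec:search}

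Let $v_1,\ldots,v_m\in\R^n$ be known vectors and put
\[
\ell=\ln(m/n).
\]
An index $J$ is drawn uniformly from $\{1,\ldots,m\}$ and hidden from the learner.

{\bf Continuous-time problem.} At each time $t\in[0,S]$,
\begin{itemize}
\item the learner selects $u(t)\in\R^n$ with $|u(t)|\le1$, using the past observations and its own randomness,
\item the learner observes $dY(t)=u(t)^\t v_J\,dt+dB(t)$, where $B$ is a Brownian motion.
\end{itemize}
At time $S$ it outputs a list $\cL$ of at most $n\ell^2$ indices. It succeeds if $J\in\cL$.

{\bf Regular vectors.} Let $\gamma$ be the standard Gaussian measure on $\R^n$ and $\nu$ the empirical measure of $v_1,\ldots,v_m$. Call the vectors {\em regular} if they have two properties. First, for all $|u|\le1$ and $f\in[0,1]^m$,
\begin{equation}\label{eq:reg1}
  \sum_jf_j\,(u^\t v_j)^2\le9\ell\Big(n+\sum_jf_j\Big).
\end{equation}
Second, for all functions $q(v)=q_0+h^\t v-v^\t Mv$ with $M\succeq0$ and $\tr M\le2\ell$,
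\begin{equation}\label{eq:reg2}
  \int\min(e^q,1)\,d\nu\le15\int e^q\,d\gamma+\ell^{11}e^{-\ell}.
\end{equation}
The last term is the mass of $n\ell^{11}$ vectors, although $q$ has about $n^2/2$ parameters. This saving is needed to reach $\ln(m/n)$.

\begin{lemma}\label{lem:regular}
  If $\ell$ exceeds an absolute constant, then independent samples from $\gamma$ are regular with probability at least $1-4e^{-\ell}$.
\end{lemma}
\begin{proof}
  An $n\times n$ standard Gaussian matrix has norm above $2\sqrt n+x$ with probability at most $e^{-x^2/2}$ \cite{ds}. Take $x=2\sqrt{n\ell}$ and a union bound over the at most $e^{n(\ell+1)}$ sets of $n$ indices. Except with probability $e^{1-\ell}$, for every $|u|\le1$ the $n$ largest numbers $(u^\t v_j)^2$ add up to at most $9n\ell$. Each of the others is then at most $9\ell$. This proves \eqref{eq:reg1}.

  For \eqref{eq:reg2}, we first treat matrices of low rank. Let $N=\lceil\ell^8\rceil$ and consider all sets
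  \[
  E=\Big\{v:\ q_0+h^\t v-\sum_{i=1}^N(w_i^\t v)^2>0\Big\}.
  \]
  They have $D=(N+1)n+1$ real parameters. By Warren's theorem, $2m\ge D$ polynomials of degree at most two in $D$ variables have at most $(32em/D)^D$ sign patterns \cite{gj}. So these sets cut out at most $e^{D\ell}$ subsets of any $2m$ points. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} then says that, with probability at least $1-e^{-\ell}$, all of them satisfy
  \[
  \nu(E)-\gamma(E)\le2\sqrt{\nu(E)\,\frac{D\ell+\ell+\ln4}{m}}.
  \]
  For large $\ell$ this implies
  \begin{equation}\label{eq:vc}
    \nu(E)\le2\gamma(E)+\rho,\qquad\rho=\ell^{10}e^{-\ell}.
  \end{equation}

  Now fix vectors that satisfy \eqref{eq:vc}, and let $q$ be given. Put $\eta=\ell^{-3}$, draw independent Gaussian vectors $g_1,\ldots,g_N$ with mean zero and covariance $M$, and let $\tilde q$ be obtained from $q$ by replacing $M$ with $\frac{1-\eta}{N}\sum_ig_ig_i^\t$. For each $v$, the sum $\sum_i(g_i^\t v)^2$ has the law of $v^\t Mv\cdot\chi^2_N$. Since $\P(|\chi_N^2/N-1|>\eta)\le2e^{-N\eta^2/8}$, the inequalities
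  \[
  q(v)\le\tilde q(v)\le q(v)+2\eta\,v^\t Mv
  \]
  fail with probability at most $2e^{-\ell^2/8}$. Hence we can fix the $g_i$ so that they fail on a set of $(\nu+\gamma)$-measure at most $\rho$. By convexity, $\int\exp(v^\t Mv/(8\ell))\,d\gamma\le\sqrt2$, so we also have $\gamma(v^\t Mv>\ell^3)\le\rho$. Applying \eqref{eq:vc} to the level sets of $\tilde q$ gives
  \[
  \int\min(e^q,1)\,d\nu\le2\rho+2\int\min(e^{\tilde q},1)\,d\gamma\le6\rho+2e^2\int e^q\,d\gamma.\qedhere
  \]
\end{proof}

{\bf Continuous-time lower bound.} The learner needs time almost $2\ell$ to have any chance of success.

\begin{theorem}\label{thm:search}
  Fix $\delta\in(0,1)$ and let $S=2(1-\delta)\ell$. For regular vectors, $\P(J\in\cL)\to0$ as $\ell\to\infty$, uniformly over $n$, the vectors, and the learner.
\end{theorem}
\begin{proof}
  Put $\alpha=1+\delta/2$ and $\Lambda=e^{(1-\delta/4)\ell}$. Let $\P_v$ be the law of the experiment when the hidden vector is $v$. By Girsanov's theorem, its density with respect to $\P_0$ up to time $t$ is $e^{q_t(v)}$, where
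  \[
  q_t(v)=h(t)^\t v-\tfrac12v^\t M(t)v,\qquad h(t)=\int_0^tu\,dY,\qquad M(t)=\int_0^tuu^\t dz.
  \]
  The probability measure proportional to $e^{\alpha q_t}\gamma$ is Gaussian, with covariance and mean
  \[
  \Gamma(t)=(I+\alpha M(t))^{-1}\preceq I,\qquad\bar v(t)=\alpha\Gamma(t)h(t).
  \]
  We may assume that $\bar v$ is bounded. Indeed, we can set $u=0$ once $|\bar v|$ reaches a given level and then send the level to infinity. The estimates below do not depend on it.

  Let $\bar\P$ be the law under which $d\bar B=dY-u^\t\bar v\,dt$ defines a Brownian motion. Since $d\bar v=\alpha\Gamma u\,d\bar B$, we have
  \begin{equation}\label{eq:mean}
    \bar\E|\bar v(t)|^2\le\alpha^2t\le8\ell.
  \end{equation}
  The density of $\P_v$ with respect to $\bar\P$ up to time $t$ is
  \[
  Z_t(v)=\exp\left(q_t(v)-\int_0^tu^\t\bar v\,dY+\frac12\int_0^t(u^\t\bar v)^2dz\right).
  \]
  Ito's lemma gives
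  \begin{equation}\label{eq:ito}
    dZ^\alpha=\alpha Z^\alpha\,u^\t(v-\bar v)\,d\bar B+\frac{\alpha(\alpha-1)}{2}Z^\alpha\left(u^\t(v-\bar v)\right)^2dt.
  \end{equation}

  The choice of $\bar v$ removes the noise from $W(t)=\int Z_t^\alpha\,d\gamma$. To verify this, apply Ito's lemma to $\ln\int e^{\alpha q_t}d\gamma=\frac{\alpha^2}{2}h^\t\Gamma h+\frac12\ln\det\Gamma$. The result is
  \[
  d\ln W=\frac{\alpha(\alpha-1)}{2}\,u^\t\Gamma u\,dt,\qquad\text{so}\qquad W(t)\le e^{\alpha(\alpha-1)S/2}.
  \]

  Next we pass from $\gamma$ to the given vectors. Let $f_j(t)=\min((Z_t(v_j)/\Lambda)^\alpha,1)$. Property \eqref{eq:reg2}, with $q=\alpha\ln(Z_t/\Lambda)$, shows that
  \[
  \frac1m\sum_jf_j(t)\le\Theta\equiv15\Lambda^{-\alpha}e^{\alpha(\alpha-1)S/2}+\ell^{11}e^{-\ell}.
  \]
  Since $n/m\le\Theta$, it follows from \eqref{eq:reg1} and \eqref{eq:mean} that
  \[
  \bar\E\,\frac1m\sum_jf_j\left(u^\t(v_j-\bar v)\right)^2\le\left(36\ell+2\bar\E|\bar v|^2\right)\Theta\le52\ell\Theta.
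  \]
  Let $\zeta_j$ be the first time that $Z_t(v_j)$ reaches $\Lambda$. Stopping \eqref{eq:ito} at $\min(\zeta_j,S)$ gives
  \[
  \frac1m\sum_j\bar\P(\zeta_j\le S)\le\Lambda^{-\alpha}+52\ell\Theta S\le105\ell^2\Theta.
  \]

  Finally, $\P_{v_j}(\zeta_j\le S)=\Lambda\bar\P(\zeta_j\le S)$ and $\P_{v_j}(\zeta_j>S,\ j\in\cL)\le\Lambda\bar\P(j\in\cL)$. Averaging over $j$ yields
  \[
  \P(J\in\cL)\le105\ell^2\Lambda\Theta+\ell^2\Lambda e^{-\ell}\le106\ell^2\left(15e^{-\delta^2\ell/8}+\ell^{11}e^{-\delta\ell/4}\right),
  \]
  where we used $\alpha S/2\le(1-\delta/2)\ell$.
\end{proof}

{\bf Discrete-time problem.} There is a fixed finite number of rounds. In round $t$,
\begin{itemize}
\item the learner selects $w_t\in\R^n$ with $|w_t|\le1$ and an offset $b_t\in\R$,
\item the learner observes a random sign with mean $\tanh(w_t^\t v_J+b_t)$.
\end{itemize}
It again outputs a list $\cL$ of at most $n\ell^2$ indices.

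{\bf Discrete-time lower bound.} A Skorokhod embedding reduces this problem to the continuous one without losing a constant factor.

\begin{theorem}\label{thm:signs}
  Fix $\delta\in(0,1/2)$. If the vectors are regular, $\ell$ is large enough in terms of $\delta$, and $\sum_t|w_t|^2\le2(1-2\delta)\ell$ always holds, then $\P(J\in\cL)\le\delta$.
\end{theorem}
\begin{proof}
  A round with $w_t=0$ can be simulated without observations. Otherwise, starting at the current time $t_0$, hold $u=w_t/|w_t|$. Given $J$ and the past, the process
  \[
  X(z)=\frac{Y(t_0+|w_t|^2z)-Y(t_0)}{|w_t|}+b_tz
  \]
  is a Brownian motion with drift $\mu=w_t^\t v_J+b_t$. Run it until the time $z_t$ at which it hits $\pm1$, and report the sign.

  Without drift, the sign is fair and independent of $z_t$, and $\E z_t=1$, $\E z_t^2=5/3$. The drift multiplies their joint law by $e^{\pm\mu-\mu^2z_t/2}$. So the sign has mean $\tanh\mu$, and $z_t$ becomes stochastically smaller. The total time $\sum_t|w_t|^2z_t$ is therefore at most $2(1-2\delta)\ell$ plus a martingale with variance at most $4\ell$. By Chebyshev's inequality, it exceeds $2(1-\delta)\ell$ with probability at most $1/(\delta^2\ell)$. Output the empty list in that case and apply Theorem \ref{thm:search}.
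\end{proof}

\section{Minimax regret}\label{sec:lower}

Throughout this section, fix $\delta\in(0,1/20)$ and put $\kappa=2(1+\delta)$.

{\bf Reward distribution.} The learner sees $a^\t r$ exactly, so all noise has to come from the vector $r$. We add a common noise to all arms, as in \cite{shamir,bcc}. To get the right constant, it must reveal barely more than a coin flip with the same mean.

\begin{lemma}\label{lem:noise}
  There are constants $\eta_0,C_0>0$, a random pair $(\xi,\chi)$ with $\E\chi=1$, and probability densities $f_+,f_-$ on $[0,1]$, all depending only on $\delta$, with the following property. For $|\mu|\le\eta_0$, the variable $\xi+\chi\mu$ lies in $[0,1]$. Its law has Kullback--Leibler divergence at most $C_0\mu^4$ from the law of a sample from $f_\sigma$, where $\sigma$ is a random sign with mean $\tanh(\kappa\mu)$.
\end{lemma}
\begin{proof}
  Let $g$ be a smooth unimodal probability density with compact support in $(0,1)$ and $\max g<1+\delta$. Then $\int|g'|<\kappa$. Define $\pi_0>0$ by $2\pi_0=1-\int|g'|/\kappa$, and put $f=|g'|/\kappa+\pi_0$ on $[0,1]$.

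  With probability $\pi_0$, draw $\xi$ from $g$ and set $\chi=1/\pi_0$. Otherwise draw $\xi$ from $f/(1-\pi_0)$ and set $\chi=0$. For small $\mu$, the variable $\xi+\chi\mu$ lies in $[0,1]$ and has density
  \[
  f+\pi_0\,g(\,\cdot-\mu/\pi_0)=f+\pi_0g-\mu g'+O(\mu^2).
  \]
  Take $f_\pm=f+\pi_0g\mp g'/\kappa$. Their mixture is $f+\pi_0g-\tanh(\kappa\mu)g'/\kappa$. The two densities are at least $\pi_0$ and differ uniformly by $O(\mu^2)$. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is $O(\mu^4)$.
\end{proof}

Our arms will lie in $\Delta^d$. Given $\theta\in\R^d$ with $\|\theta\|_\infty\le\eta_0$, the adversary uses
\begin{equation}\label{eq:reward}
  r_t=\xi_t\one+\chi_t\theta\in[0,1]^d,
\end{equation}
with independent copies of $(\xi,\chi)$ drawn before the game. Arm $a$ then earns $\xi_t+\chi_ta^\t\theta$. Playing $a$ in place of $a^*$ costs $(a^*-a)^\t\theta$ in expectation. In the {\em simulated game}, the learner is instead shown a sample from $f_\sigma$, where $\sigma$ has mean $\tanh(\kappa a^\t\theta)$.

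We also need the vectors to be nearly orthogonal. Suppose that $\omega=5\sqrt{\ln m/n}<1$. The $\chi^2$ tail bound used in Lemma \ref{lem:regular}, applied to $v_j$ and $(v_i\pm v_j)/\sqrt2$, shows that independent Gaussian vectors satisfy
\begin{equation}\label{eq:orth}
  \left|v_i^\t v_j/n-1_{\{i=j\}}\right|\le\omega\quad\text{for all }i,j
\end{equation}
with probability at least $1-2/m$.

{\bf Random arms.} Let $n=d-1$ and $m=k$. Let $U$ be a $d\times n$ matrix whose columns are an orthonormal basis of $\one^\perp$. Draw $v_1,\ldots,v_k$ independently from $\gamma$ and define
\begin{equation}\label{eq:arms}
  a^{(j)}=\frac1d\left(\one+\frac{Uv_j}{3\sqrt{\ln k}}\right),\qquad j=1,\ldots,k.
\end{equation}

\begin{theorem}\label{thm:iid}
  There is $C_1=C_1(\delta)$ with the following property. Suppose that $k\ge C_1d$, $\ln k\le d/C_1$, and $T\ge C_1d\ln^3k$. With probability at least $1-\delta$, the set $\A$ of arms \eqref{eq:arms} lies in $\Delta^d$ and
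  \[
  R_T(\A)\ge(1-20\delta)\sqrt{\frac{Td}{2}\ln\frac kd}.
  \]
  In fact, every learner has at least this expected regret on some i.i.d.\ reward sequence.
\end{theorem}
\begin{proof}
  Let $C_1$ be large. Then $\omega\le\delta$. With probability at least $1-\delta$, the vectors are regular, satisfy \eqref{eq:orth}, and have $\|Uv_j\|_\infty\le3\sqrt{\ln k}$ for all $j$. Fix such vectors, so that $\A\subset\Delta^d$. Draw $J$ uniformly and use \eqref{eq:reward} with
  \[
  \theta=\frac{3\epsilon d\sqrt{\ln k}}{n}\,Uv_J,\qquad\epsilon=(1-5\delta)\sqrt{\frac{n\ell}{2T}}.
  \]
  The assumption on $T$ gives $\|\theta\|_\infty\le18\epsilon\ln k\le\eta_0$. Moreover, $\theta^\t a^{(j)}=\epsilon\,v_j^\t v_J/n$. By \eqref{eq:orth}, every arm other than $a^{(J)}$ costs at least $(1-2\delta)\epsilon$ per round.

  Let $N=\lceil\epsilon^{-2}\rceil$, and let $E$ be the event that $a^{(J)}$ is played at least $N$ times. In the simulated game, playing $a^{(j)}$ is a round of the discrete search problem with $w=\kappa\epsilon v_j/n$ and zero offset. These vectors have length at most one, and
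  \[
  \sum_t|w_t|^2\le2\ell(1+\delta)^3(1-5\delta)^2\le2(1-2\delta)\ell.
  \]
  At most $T\epsilon^2\le n\ell$ arms are played $N$ or more times. Applying Theorem \ref{thm:signs} to this list gives $\P(E)\le\delta$ in the simulated game.

  For each $J$, stop the true and the simulated game at the $N$-th play of $a^{(J)}$. By Lemma \ref{lem:noise} and the chain rule, the divergence between them is at most
  \[
  C_0\left(N(2\epsilon)^4+T(\omega\epsilon)^4\right)=C_0\cdot O\left(\epsilon^2+\frac{\ln^4k}{T}\right)=O(C_0/C_1).
  \]
  Pinsker's inequality gives $\P(E)\le2\delta$ in the true game. Since $N\le\delta T$, the regret averaged over $J$ is at least $(1-2\delta)^2(1-\delta)\epsilon T$. Finally, $\epsilon T\ge(1-6\delta)\sqrt{Td\ln(k/d)/2}$.
\end{proof}

{\bf Nested arms.} When $\ln k$ is of order $d$ or larger, the arms cannot all be nearly orthogonal. We then nest copies of a smaller set at decreasing scales and hide one index at each scale. Together with Theorem \ref{thm:upper}, this proves \eqref{eq:main}.

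\begin{theorem}\label{thm:main}
  There is $C=C(\delta)$ such that, if $d\ge C$, $k\ge Cd$, and $T$ is large enough in terms of $d$, $k$, and $\delta$, then
  \[
  1-20\delta\ \le\ \frac{R_T(d,k)}{\sqrt{\frac{Td}{2}\ln\frac kd}}\ \le\ 1+\delta.
  \]
\end{theorem}
\begin{proof}
  By Theorems \ref{thm:upper} and \ref{thm:iid}, only the lower bound for $\ln k>d/C_1$ remains. Put
  \[
  n=d-3,\qquad m=\lceil e^{\sqrt n}\rceil,\qquad P=\lfloor\ln k/\ln m\rfloor.
  \]
  As $d\to\infty$, we have $\omega\to0$ and $P\ell/\ln k\to1$, uniformly in this range of $k$. Fix regular vectors that satisfy \eqref{eq:orth} with $\omega\le\delta$.

  We first define the arms. For a word $\bj=(j_1,\ldots,j_P)\in\{1,\ldots,m\}^P$, let
  \[
  z(\bj)=\sum_{i=1}^P(\delta/4)^iv_{j_i},\qquad y(\bj)=\sum_{i=1}^P\varrho^ij_i,
  \]
  where $0<\varrho\le1/(4m)$ is chosen below. Map the points $(z,y,y^2)\in\R^{d-1}$ into $\Delta^d$ by an affine bijection from $\R^{d-1}$ to the hyperplane $\one^\t a=1$. This gives $m^P\le k$ arms. Every affine function of $(z,y,y^2)$ has the form $a^\t\theta$.

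  Next we define the rewards. Draw a uniform word $\bJ$. The game has $P$ phases of $T'=\lfloor T/P\rfloor$ rounds, and $r_t=0$ in any remaining round. In phase $l$, put
  \[
  x(\bj)=(\delta/4)^{-l}\Big(z(\bj)-\sum_{i<l}(\delta/4)^iv_{J_i}\Big),\qquad
  \psi(\bj)=\frac{8K}{\delta}\,\varrho^{2-2l}\Big(y(\bj)-\sum_{i<l}\varrho^iJ_i\Big)^2.
  \]
  Here $K\ge1$ is a bound on $|x(\bj)|^2/n$ over all $l$, $\bj$, and $\bJ$. It does not depend on $\varrho$ or $T$. The adversary uses \eqref{eq:reward} with the vector $\theta$ that represents the affine function
  \[
  \mu(\bj)=\epsilon\left(\frac{x(\bj)^\t v_{J_l}}{n}-\psi(\bj)\right),\qquad\epsilon=(1-5\delta)\sqrt{\frac{n\ell}{2T'}}.
  \]
  As $T\to\infty$ with everything else fixed, $\|\theta\|_\infty=O(T^{-1/2})$, so these rewards are admissible.

  Call $\bj$ {\em inside} if its first $l-1$ letters agree with those of $\bJ$, and {\em outside} otherwise. The bracket in $\psi$ has absolute value at most $2m\varrho^l$ for inside words and at least $\varrho^{l-1}/2$ for outside words. So $\psi\ge2K/\delta$ outside, and we choose $\varrho$ so small that $\psi\le\delta$ inside. Inside words also satisfy $|x(\bj)-v_{j_l}|\le\delta\sqrt n$. With \eqref{eq:orth}, this gives
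  \begin{equation}\label{eq:gaps}
    \begin{aligned}
      &|x(\bj)|^2\le(1+4\delta)n,\quad \left|\mu(\bj)/\epsilon-1_{\{j_l=J_l\}}\right|\le4\delta&&\text{for inside words},\\
      &\mu(\bj)/\epsilon\le\sqrt{2K}-2K/\delta\le-K/\delta&&\text{for outside words}.
    \end{aligned}
  \end{equation}

  Now condition on $J_1,\ldots,J_{l-1}$ and on the earlier phases. The letter $J_l$ is still uniform. Let $E$ be the event that phase $l$ has at most $\delta T'/K$ outside plays and at least $\delta T'$ inside plays with $j_l=J_l$. The simulated phase is a discrete search with $w=\kappa\epsilon x(\bj)/n$ and offset $-\kappa\epsilon\psi(\bj)$, and $|w|\le1$ for large $T$. Stop it with an empty list if the number of outside plays is about to exceed $\delta T'/K$. Then
  \[
  \sum_t|w_t|^2\le\frac{\kappa^2\epsilon^2T'}{n}(1+5\delta)\le2(1-2\delta)\ell.
  \]
  If it is not stopped, list the at most $1/\delta$ letters $j_l$ that occur in $\delta T'$ or more inside plays. Theorem \ref{thm:signs} gives $\P(E)\le\delta$ in the simulated phase. The divergence between the true and the simulated phase is $O(T'\|\theta\|_\infty^4)=O(1/T)$. Hence $\P(E)\le2\delta$ in the true game for large $T$.

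  By \eqref{eq:gaps}, the sum of $\mu(\bJ)-\mu(\bj)$ over the plays of the phase is always at least $-8\delta\epsilon T'$. It is at least $(1-9\delta)\epsilon T'$ if either condition in $E$ fails. The expected regret of the phase against the arm $\bJ$ is thus at least $(1-11\delta)\epsilon T'$. The same arm serves in all phases, so the total is at least
  \[
  (1-11\delta)(1-5\delta)\sqrt{\frac{n\cdot P\ell\cdot PT'}{2}}\ge(1-20\delta)\sqrt{\frac{Td\ln k}{2}}
  \]
  for large $d$ and $T$.
\end{proof}

\begin{remark}
  The order of the regret is now known for all $k\ge d$ once $d$ exceeds an absolute constant. For large $T$,
  \[
  R_T(d,k)=\Theta\left(\sqrt{Td\,(1+\ln(k/d))}\right).
  \]
  The upper bound is Theorem \ref{thm:upper} with $c=d$. For bounded $k/d$, the lower bound is the bound $\sqrt{Td}/20$ for the $d$-armed bandit \cite{auer}.
\end{remark}

\begin{remark}
  The proof of Theorem \ref{thm:upper} uses only a bit with the correct mean. It therefore covers the stochastic linear bandit with rewards in $[0,1]$, and \eqref{eq:main} is also the minimax regret of that problem in the range of Theorem \ref{thm:iid}. Under the common normalization $|a^\t r_t|\le1$, both bounds double and the answer is $(1+o(1))\sqrt{2Td\ln(k/d)}$. For the lower bound, replace $r_t$ by $2r_t-\one$.
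\end{remark}

\section{Discussions}\label{sec:disc}

The two halves of \eqref{eq:main} have the same explanation. While many more than $d$ arms remain plausible, no measurement can concentrate on all of them, and one round yields about $2\epsilon^2/d$ units of information on an arm with gap $\epsilon$. Once about $d$ candidates remain, the rest of the search is comparatively cheap. The learner thus pays for $\ln(k/d)$ units.

Three questions are left open. The first is the constant for bounded $k/d$, where the last stage of the search is no longer negligible. The second is the smallest horizon for which \eqref{eq:main} holds when $k$ is exponential in $d$. The third is algorithmic. The continuous-time algorithm is explicit, but the discrete-time strategy comes from the minimax theorem, and a simple update rule with the same constant would be useful.

\end{document}
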